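# Impossible staircases in circular local likelihood regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic function cannot be increasing everywhere. This paper asks whether the local likelihood estimator of its derivative can nevertheless be positive all the way round the circle. The answer depends on the kernel. Among the kernel families with exponential decay that are standard in circular regression, the von Mises family is the only one which excludes such staircases. Every other family, at every large concentration, produces them almost surely in the limit under some analytic normal, Bernoulli, Poisson or gamma model. Beyond exponential decay, staircases are excluded by the stationary densities of Lévy-driven Langevin equations, including the wrapped Cauchy. For rapidly decreasing kernels, excluding them forces infinite divisibility. On higher-dimensional spheres, the corresponding property characterizes the von Mises–Fisher kernel at each fixed concentration.

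*Keywords:* Circular data, Derivative estimation, Infinite divisibility, Local likelihood, von Mises kernel

## 1 Introduction

When a response is regressed on an angle, such as a wind direction or a time of day, one often wants to know where the regression function rises and where it falls. Di Marzio et al. (2009) estimate the function by fitting a sine-polynomial locally by least squares. Alonso-Pena et al. (2022) extend this to general likelihoods, and count the estimation of derivatives among the advantages of the construction. In the sine-linear fit, the local slope $\hat\beta_1(\theta)$ estimates the derivative. The CircSiZer map of Oliveira et al. (2014), a circular version of the method of Chaudhuri and Marron (1999), displays where this slope is significantly positive or negative over a range of concentrations.

The local slope is not the derivative of the fitted curve, so Rolle's theorem does not apply to it. We ask:

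*Can the estimated slope be positive at every direction, and which kernels rule this out?*

We call such a sample a *staircase*, after the endlessly ascending stairs of Penrose and Penrose (1958). To our knowledge, the question has not been considered before.

The closest work concerns the number of modes of a smoothed density. Huckemann et al. (2016) show that, among suitably regular symmetric convolution semigroups, only the wrapped normal never creates modes, and that the von Mises kernel can create them. Their results concern convolutions, whereas a local slope depends nonlinearly on the design. It is also well known that differentiating a Gaussian or von Mises weight yields a weighted first moment, an identity which underlies the mean shift algorithm (Cheng, 1995; Zhang and Chen, 2021). That identity readily shows that the von Mises kernel has no staircases, but it gives no information about other kernels.

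We show that the absence of staircases characterizes the von Mises family within the exponentially decaying class of Alonso-Pena et al. (2022). The decay condition matters, since a whole class of kernels associated with Lévy processes obeys a finite-sample Rolle theorem, for every design and every smooth, strictly concave log-likelihood. In the opposite direction, a rapidly decreasing kernel family has staircases unless its Euclidean limit is infinitely divisible.

Section 2 introduces the estimator and gives an explicit staircase. Section 3 presents the Rolle theorem, and Section 4 the converse and the characterization. Periodically replicated data and hyperspherical covariates are treated in Section 5, and Section 6 discusses the scope of the results. The longer proofs are in the appendices.

## 2 Local likelihood estimation of the slope

Let $\{(\Theta_i,Y_i)\}_{i=1}^n$ be a sample with $\Theta_i\in\mathbb T=\mathbb R/2\pi\mathbb Z$, and let the kernel $K_\kappa$ be a continuous, even density on $\mathbb T$. The estimator $(\hat\beta_0(\theta),\hat\beta_1(\theta))$ of a target function $g$ and its derivative maximizes

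$$\mathcal L(\beta_0,\beta_1;\theta)=\sum_{i=1}^n l\big(\beta_0+\beta_1\sin(\Theta_i-\theta),Y_i\big)K_\kappa(\Theta_i-\theta). \tag{1}$$

We say that it *exists* at $\theta$ if (1) has a unique maximizer. The sample is a **staircase** if the estimator exists and $\hat\beta_1(\theta)>0$ for every $\theta\in\mathbb T$. Descending staircases correspond to these by reflection. Throughout, we assume:

**C1.** For each $y$, the function $l(\cdot,y)$ is twice continuously differentiable on $\mathbb R$, with $l''<0$.

This holds for the four *standard models*: normal with identity link, Bernoulli with logit link, and Poisson and gamma with logarithmic link. In each of them $l'(\eta,y)=\omega(\eta)\{y-G(\eta)\}$, where $\omega>0$ and $G$ is the inverse link.

Kernel families are usually generated from a profile $K$ by

$$K_\kappa(u)=c_\kappa K[\kappa(1-\cos u)], \tag{2}$$

where $\kappa>0$ is the concentration and $c_\kappa$ is a normalizing constant. The profile $e^{-r}$ gives the von Mises kernel.

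### 2.1 The sign of the slope

The sign of the slope can be read from a score at the local constant fit.

**Lemma 1.** *Let $\mathcal L$ be concave and differentiable on $\mathbb R\times\mathbb R^d$, with unique maximizer $(\hat\beta_0,\hat\beta_1)$. If $\nabla\mathcal L(c,0)=(0,U)$, then either $U=\hat\beta_1=0$ or $U^\top\hat\beta_1>0$.*

*Proof.* If $U=0$, then $(c,0)$ is the maximizer. Otherwise, concavity gives $0<\mathcal L(\hat\beta_0,\hat\beta_1)-\mathcal L(c,0)\le U^\top\hat\beta_1$. ∎

### 2.2 A particular case: a staircase with eight directions

Take the normal model and a kernel which, before normalization, equals $1$ for $|u|\le55^\circ$, vanishes for $|u|\ge80^\circ$, and lies in $[0,1]$ in between. Consider the following data.

| Direction | $-10^\circ$ | $10^\circ$ | $80^\circ$ | $100^\circ$ | $170^\circ$ | $190^\circ$ | $260^\circ$ | $280^\circ$ |
|---|---|---|---|---|---|---|---|---|
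| Response | $-1$ | $1$ | $-20$ | $20$ | $-1$ | $1$ | $-20$ | $20$ |
| Replicates | 400 | 400 | 1 | 1 | 400 | 400 | 1 | 1 |

With weights $K_i$ and $s_i=\sin(\Theta_i-\theta)$, the slope has the sign of

$$\sum_{i<j}K_iK_j(s_i-s_j)(Y_i-Y_j).$$

The directions form two heavy and two light pairs. At most one pair of each kind receives weight, and terms within a pair are nonnegative. The pair nearest to $\theta$ has full weight, and its sines differ by at least $2\sin10^\circ\cos45^\circ>0.24$.

If the nearest pair is heavy, the sum is at least $400^2\cdot2\cdot0.24-4\cdot400\cdot2\cdot21>0$. If it is light, its own term is positive, and the two terms linking it to a heavy observation $i$ add up to at least $K_i(20\cdot0.24-4)\ge0$. The slope is therefore positive at every direction.

## 3 Kernels that exclude staircases

Call $(\psi_j)_{j\ge1}$ a *Lévy exponent* if, for each $t>0$, some symmetric probability measure $P_t$ on $\mathbb T$ has cosine moments $e^{-t\psi_j}$. Lévy exponents form a convex cone which is closed under pointwise limits. The cone contains $j^2$ and $j$, from the wrapped Brownian and Cauchy processes. It also contains the compound Poisson exponent $1-\int\cos ju\,\mu(du)$ of any symmetric probability measure $\mu$.

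Write

$$\rho_j=\int_{\mathbb T}K_\kappa(u)\cos ju\,du,\qquad \tau_j=\int_{\mathbb T}K_\kappa(u)\sin u\sin ju\,du=\frac{\rho_{j-1}-\rho_{j+1}}2 .$$

We call $K_\kappa$ a **Lévy kernel** if, for some Lévy exponent,

$$j\tau_j=\psi_j\rho_j,\qquad j\ge1. \tag{3}$$

This is the stationarity equation for $dX_t=-\sin X_t\,dt+dZ_t$, where $Z_t$ is a Lévy process with exponent $\psi$. The analogous stationary laws on the line, with drift $-X_t$, are the self-decomposable laws (Sato, 1999, Section 17).

**Theorem 1.** *Assume C1, let $K_\kappa$ be a Lévy kernel, and take any sample for which the estimator exists at every direction. Then $\sum_i l'(c,Y_i)=0$ has a solution $\hat c$, and the function*

$$V(\theta)=\int_0^\theta\sum_{i=1}^n l'(\hat c,Y_i)K_\kappa(\Theta_i-u)\,du$$

*is periodic. Moreover, $\hat\beta_1\le0$ at every global maximum of $V$, and $\hat\beta_1\ge0$ at every global minimum. In particular, no sample is a staircase.*

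The proof, in Appendix A, uses the classical positive maximum principle for generators of Markov semigroups. The next result supplies examples.

**Proposition 1.** *For every $\kappa>0$, the profiles $K(r)=e^{-r}$ and $K(r)=(1+r)^{-\alpha}$, $\alpha\ge1$, generate Lévy kernels through (2).*

The proof is in Appendix B.

*Remark 1.* These are the members of the family of Jones and Pewsey (2005) that run from the wrapped Cauchy ($\alpha=1$) to the von Mises. Proposition 1 is a circular counterpart of the self-decomposability of Student's distribution (Halgreen, 1979).

## 4 Kernels that produce staircases

We now consider families (2) under the following conditions.

**C2.** $K:[0,\infty)\to[0,\infty)$ is continuous, $K(0)>0$, and $r^jK(r)$ is bounded for every $j\ge0$.

**C3.** $K(r)\le Be^{-\alpha r}$ for some $B,\alpha>0$.

Condition C3 is the decay assumption in Theorem 1 of Alonso-Pena et al. (2022). As $\kappa\to\infty$, the rescaled kernel converges to the density

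$$k(z)\propto K(z^2/2),\qquad z\in\mathbb R.$$

**Theorem 2.** *Assume C2 and suppose that $k$ is not infinitely divisible. Then there is $\kappa_0$ with the following property. For every fixed $\kappa\ge\kappa_0$ and each standard model, there are a real-analytic design density $f>0$ and a real-analytic target $g$ on $\mathbb T$ such that, under i.i.d. sampling, $\hat\beta_1$ converges almost surely and uniformly to a strictly positive continuous function. In particular, almost surely the sample is a staircase for all large $n$.*

The proof is in Appendix C. Theorems 1 and 2 together give the characterization.

**Corollary 1.** *Under C2 and C3, the following are equivalent.*

*(a) No staircase exists, for any $\kappa>0$ and any likelihood satisfying C1.*

*(b) For one of the standard models, no staircase exists for an unbounded set of values of $\kappa$.*

*(c) $K(r)=K(0)e^{-\gamma r}$ for some $\gamma>0$, so that (2) is the von Mises family.*

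*Proof.* Theorem 1 and Proposition 1 show that (c) implies (a), which implies (b). Under (b), Theorem 2 shows that $k$ is infinitely divisible. An infinitely divisible variable $Z$ with nonzero Lévy measure has $\mathbb E\exp(a|Z|\log|Z|)=\infty$ for some $a>0$ (Sato, 1999, Theorem 26.1). Condition C3 excludes this. Hence $k$ is Gaussian, which is (c). ∎

*Remark 2.* Every compactly supported profile satisfying C2 produces staircases, including the Epanechnikov, biweight and tricube profiles. So does $K(r)=e^{-r}+\varepsilon e^{-2r}$, however small $\varepsilon>0$ is. By Proposition 1, C2 and C3 cannot be replaced by continuity and polynomial decay of any fixed order.

*Remark 3.* In the models of Theorem 2, any confidence band around $\hat\beta_1$ whose width tends uniformly to zero eventually lies above zero. A significance map at that concentration would report a significant increase at every direction.

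## 5 Extensions

### 5.1 Periodically replicated data

Another way to handle a periodic covariate is to apply ordinary local linear least squares, with kernel $k_h(u)=h^{-1}k(u/h)$, to the data $(\Theta_i+2\pi m,Y_i)$, $m\in\mathbb Z$. The same phenomenon occurs, so it is not caused by the sine in (1).

Let $\chi$ be the characteristic function of $k$. Recall that $k$ is self-decomposable if $\chi$ has no zeros and $\chi(t)/\chi(ct)$ is a characteristic function for every $c\in(0,1)$.

**Proposition 2.** *Assume C2. If $k$ is self-decomposable, the replicated-data estimator has no staircases for any $h>0$. If $k$ is not infinitely divisible, it has staircases for every sufficiently small $h$.*

*Proof.* The proof of Theorem 1 applies with $\hat c=\bar Y$, and with the periodizations of $k_h(u)$ and $uk_h(u)$ in place of $K_\kappa(u)$ and $K_\kappa(u)\sin u$. Now $\rho_j=\chi(hj)$ and $\tau_j=-h\chi'(hj)$. Thus (3) holds with

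$$\psi_j=-\frac{hj\,\chi'(hj)}{\chi(hj)}=\lim_{c\uparrow1}\frac{1-\chi(hj)/\chi(chj)}{1-c},$$

which is a limit of compound Poisson exponents. For the second statement, use the proof of Theorem 2 with $\kappa=h^{-2}$ and $S_\nu w(\theta)=\int_{\mathbb R}u^\nu k_h(u)w(\theta+u)\,du$. ∎

In particular, the Gaussian, Laplace and logistic kernels have no staircases in this setting.

### 5.2 Hyperspherical covariates

For covariates $X_i\in\mathbb S^d$, the projected local linear model of García-Portugués et al. (2016) leads to maximizing

$$\sum_{i=1}^n l(\beta_0+\beta_1^\top X_i,Y_i)\,L(x^\top X_i)$$

over $\beta_0\in\mathbb R$ and $\beta_1\perp x$. The slope $\hat\beta_1(x)$ is a tangent vector field which estimates the gradient of $g$.

An *ascent loop* is a nonconstant periodic solution of $\dot x=\hat\beta_1(x)$ along which the estimator exists. It is a path that always follows the estimated direction of steepest ascent and yet returns to its start.

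**Theorem 3.** *Let $d\ge2$, and let $L:[-1,1]\to(0,\infty)$ be infinitely differentiable, nondecreasing and nonconstant. If $L(t)=ce^{\kappa t}$, no sample has an ascent loop, for any likelihood satisfying C1. For every other $L$, some sample has an ascent loop under the normal model.*

The proof is in Appendix D. Unlike Corollary 1, this result concerns a single kernel and needs no tail condition. The polynomial profiles of Proposition 1 thus exclude staircases on the circle but admit ascent loops on every higher-dimensional sphere.

## 6 Discussion

In first-order asymptotics, the choice of kernel only affects constants. The results above show that it also decides whether the estimated signs of the derivative are compatible with any periodic function. They support the use of the von Mises kernel for maps of regression slopes, in contrast with its behaviour for density modes.

Theorem 2 holds $\kappa$ fixed, and the model it constructs depends on $\kappa$. It is therefore compatible with consistency for a fixed model as $\kappa\to\infty$. The designs in the proof are strongly nonuniform and $\kappa_0$ is not explicit. We make no claim about how often staircases arise in applications.

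Under exponential decay the characterization is exact. For heavier tails, we have not closed the gap between the sufficient and the necessary conditions, which in Proposition 2 is the gap between self-decomposability and infinite divisibility. Sine-polynomials of degree two or more are not covered.

## Appendix A: Proof of Theorem 1

A concave function on $\mathbb R^2$ with a unique maximizer tends to $-\infty$ in every direction. Hence, for each $\theta$, the sum $\sum_il'(\eta,Y_i)K_\kappa(\Theta_i-\theta)$ is negative for large $\eta$ and positive for large $-\eta$. It is continuous in $\theta$ and nonincreasing in $\eta$, so by compactness the same two values of $\eta$ serve for all $\theta$. Integration over $\theta$ shows that $\sum_il'(\eta,Y_i)$ changes sign. Thus $\hat c$ exists.

Put $e_i=l'(\hat c,Y_i)$. Since $\sum_ie_i=0$, the function $V$ is periodic. The gradient of (1) at $(\hat c,0)$ is $(V'(\theta),U(\theta))$, where

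$$U(\theta)=\sum_ie_iK_\kappa(\Theta_i-\theta)\sin(\Theta_i-\theta).$$

With $E_j(\theta)=\sum_ie_i\sin j(\Theta_i-\theta)$, the Fourier series of $V$ and $U$ are

$$V\sim\text{const}-\frac1\pi\sum_{j\ge1}\frac{\rho_j}{j}E_j,\qquad U\sim\frac1\pi\sum_{j\ge1}\tau_jE_j .$$

It follows that

$$P_t*V-V=\int_0^tP_s*U\,ds,$$

because both sides are continuous and, by (3), have the same Fourier coefficients. As $P_s\to\delta_0$ weakly when $s\downarrow0$,

$$U(\theta)=\lim_{t\downarrow0}t^{-1}\{P_t*V(\theta)-V(\theta)\}.$$

At a global maximum of $V$, we therefore have $V'=0$ and $U\le0$. Lemma 1 gives $\hat\beta_1\le0$ there. At a global minimum the inequalities are reversed. ∎

## Appendix B: Proof of Proposition 1

For the von Mises kernel, $K_\kappa(u)\sin u=-K_\kappa'(u)/\kappa$, so (3) holds with $\psi_j=j^2/\kappa$. For $\alpha=1$, the kernel is wrapped Cauchy, with $\rho_j=\rho^j$ for some $\rho\in(0,1)$. Then $\psi_j=j(\rho^{-1}-\rho)/2$.

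For $\alpha=s+1>1$, we identify $\psi_j/j^2$ with a Green function, as in the extension technique of Kwaśnicki and Mucha (2018). Define $t_0>0$ by $\cosh t_0=1+1/\kappa$, and put

$$y_j(t)=\int_{\mathbb T}(\cosh t-\cos u)^{-s}\cos ju\,du,\qquad j\ge1.$$

Since $K_\kappa(u)\propto(\cosh t_0-\cos u)^{-s-1}$, differentiation and integration by parts give $\rho_j=-Cy_j'(t_0)/\sinh t_0$ and $\tau_j=Cjy_j(t_0)$, with the same $C>0$. Hence (3) holds with

$$\psi_j=-j^2\sinh t_0\;y_j(t_0)/y_j'(t_0). \tag{4}$$

The binomial series gives $y_j=\sum_{m\ge j}c_m\cosh^{-s-m}t$, with $c_m\ge0$ and $c_j>0$. In particular $y_j'<0$, so (4) is well defined.

Direct differentiation shows that $F=(\cosh t-\cos u)^{-s}$ satisfies $F_{tt}+2s\coth t\,F_t+s^2F+F_{uu}=0$. Therefore $w_j=y_j\sinh^st$ solves

$$w_j''=(j^2+v)w_j,\qquad v(t)=s(s-1)/\sinh^2t .$$

By the series, $w_j$ and $w_j'$ are $O(e^{-jt})$ as $t\to\infty$.

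On $H^1(t_0,\infty)$, consider the closed form

$$\mathcal E(\phi,\zeta)=\int_{t_0}^\infty(\phi'\zeta'+v\phi\zeta)\,dt+s\coth t_0\,\phi(t_0)\zeta(t_0).$$

The function $q=s(\coth t-1)$ satisfies $q'+q^2\le v$ and $q(t_0)\le s\coth t_0$. Integration by parts then gives $\mathcal E(\phi,\phi)\ge\int(\phi'-q\phi)^2\ge0$. So $\mathcal E$ defines a self-adjoint operator $H\ge0$ on $L^2(t_0,\infty)$.

Let $\phi_j=-w_j/\{y_j'(t_0)\sinh^st_0\}$. Another integration by parts shows that

$$\mathcal E(\phi_j,\zeta)+j^2\langle\phi_j,\zeta\rangle=\zeta(t_0)\qquad\text{for all }\zeta\in H^1(t_0,\infty).$$

Thus $\phi_j=(H+1)(H+j^2)^{-1}\phi_1$ and $\phi_j(t_0)=\mathcal E(\phi_1,\phi_j)+\langle\phi_1,\phi_j\rangle$. If $\mu$ is the spectral measure of $\phi_1$, then (4) becomes

$$\psi_j=j^2\sinh t_0\,\phi_j(t_0)=\sinh t_0\int_{[0,\infty)}\frac{j^2}{\lambda+j^2}\,(\lambda+1)^2\mu(d\lambda).$$

Finally, $j^2/(\lambda+j^2)$ is one minus the $j$th cosine moment of a wrapped Laplace law, or of the uniform law if $\lambda=0$. It is therefore a Lévy exponent, and so is the mixture $\psi$. ∎

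## Appendix C: Proof of Theorem 2

Let $Z$ have density $k$, variance $\sigma^2$ and characteristic function $\chi$, and let $b\in(0,\infty]$ be the right end of its support. The variable $Z$ is symmetric and, by C2, has moments of all orders. For functions $f\ge0$ and $a$ on $\mathbb R$, define

$$m_f(x)=\frac{\mathbb E[Zf(x+Z)]}{\mathbb Ef(x+Z)},\qquad N_{f,a}(x)=\mathbb E\big[\{Z-m_f(x)\}\,a(x+Z)\big].$$

The function $N_{f,a}$ has the sign of the population local linear slope for design $f$ and regression function $a/f$.

We first find a pair on the line for which $N_{f,a}>0$, although $a/f$ is positive far to the left and negative far to the right. We then make the pair periodic and transfer it to the circle. Write $m_j$ and $N_{j,a}$ when $f(x)=x^{2j}$, $j\ge1$.

**Lemma 2.** *The function $m_j$ is odd, continuous and bounded, $xm_j(x)\ge0$, and $xm_j(x)\to2j\sigma^2$ as $|x|\to\infty$. Moreover, for $0<\eta<R<\infty$:*

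*a) $\liminf_{j}\inf_{|x|\ge R}xm_j(x)\ge R\,\mathbb E|Z|/4$;*

*b) $m_j\to b$ uniformly on $[\eta,R]$ as $j\to\infty$.*

*Proof.* The first assertions follow from the binomial expansion and the symmetry of $Z$.

Let $x>0$, $W=|Z|$ and $q=\{(x-W)/(x+W)\}^2$. Let $\mathbb E_{j,x}$ denote expectation under the law of $W$ tilted by $(x+W)^{2j}$. By symmetry,

$$m_j(x)=\frac{\mathbb E_{j,x}[W(1-q^j)]}{\mathbb E_{j,x}[1+q^j]}. \tag{5}$$

With $\varrho=(x\wedge W)/(x\vee W)$, we have $1-q\ge\varrho$. Hence $1-q^j\ge1-e^{-j\varrho}\ge\frac12\min(1,j\varrho)$, and

$$xm_j(x)\ge\tfrac14\,\mathbb E_{j,x}\min\{xW,\;j(x\wedge W)^2\}. \tag{6}$$

Tilting increases $W$ stochastically. For $x\ge R$, the right side of (6) is thus at least $\frac14\mathbb E\min\{RW,j(R\wedge W)^2\}$. Monotone convergence gives a).

For $0<u<u'<b$ and $x\le R$,

$$\mathbb P_{j,x}(W\le u)\le\Big(\frac{R+u}{R+u'}\Big)^{2j}\Big/\mathbb P(W>u')\longrightarrow0 .$$

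So $W\to b$ in tilted probability, uniformly in $x\le R$. If $b=\infty$, statement b) follows from (6). If $b<\infty$, it follows from (5), because $q^j\to0$ uniformly for $x\in[\eta,R]$ and $W\in[b/2,b]$. ∎

**Lemma 3.** *If $k$ is not infinitely divisible, there are $j\ge1$ and a continuous, compactly supported $\phi$ such that $N_{j,a}>0$ on $\mathbb R$ for $a(x)=\phi(x)-x$.*

*Proof.* Suppose that there are no such $j$ and $\phi$. We show that $k$ is infinitely divisible.

*Step 1: separation.* Fix $j$. For $a(x)=\phi(x)-cx$, we have $N_{j,a}(x)=N_{j,\phi}(x)+c\{xm_j(x)-\sigma^2\}$. This extends continuously to the compact space $\mathbb R\cup\{\infty\}$, with value $c(2j-1)\sigma^2$ at $\infty$.

As $\phi$ and $c$ vary, these functions form a linear space. A strictly positive member would have $c>0$ and could be rescaled to $c=1$, so there is none. By the Hahn–Banach and Riesz theorems, some probability measure on $\mathbb R\cup\{\infty\}$ annihilates the space. It is not concentrated at $\infty$, as the case $c=1$ shows. Its normalized restriction $\lambda_j$ to $\mathbb R$ satisfies

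$$\int\mathbb E\big[\{Z-m_j(x)\}\phi(x+Z)\big]\,\lambda_j(dx)=0 \tag{7}$$

for all continuous, compactly supported $\phi$. The left side integrates $\phi$ against a finite signed measure, so (7) extends to all bounded Borel $\phi$.

*Step 2: a moment bound.* Let $\nu_j(dx)=xm_j(x)\lambda_j(dx)$, a positive measure. Taking $\phi(x)=\sin tx$ in (7) gives

$$-\chi'(t)\int\cos tx\,\lambda_j(dx)=\chi(t)\int\frac{\sin tx}{x}\,\nu_j(dx). \tag{8}$$

Divide by $\chi$ near zero and integrate from $0$ to $t$. This gives

$$\int \frac{1-\cos tx}{x^2}\,\nu_j(dx)=\frac{\sigma^2t^2}2+o(t^2),\qquad t\to0.$$

By Fatou's lemma, $\nu_j(\mathbb R)\le\sigma^2$.

*Step 3: $\lambda_j\to\delta_0$ weakly.* Step 2 and Lemma 2a) give

$$\limsup_j\lambda_j(|x|\ge R)\le\frac{4\sigma^2}{R\,\mathbb E|Z|}. \tag{9}$$

If $b=\infty$, Step 2 and Lemma 2b) give $\lambda_j(\eta\le|x|\le R)\to0$, which proves the claim.

If $b<\infty$, take $\phi=\mathbf 1_{(b,\infty)}$ in (7). Then

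$$\int_{x>0}\mathbb E[b-Z;\,Z>b-x]\,\lambda_j(dx)=\int_{x>0}\{b-m_j(x)\}\,\mathbb P(Z>b-x)\,\lambda_j(dx).$$

The right side is at most

$$b\,\mathbb P(Z>b-\eta)+\sup_{[\eta,R]}(b-m_j)+b\,\lambda_j(x>R).$$

By Lemma 2b) and (9), and since $\eta$ and $R$ are arbitrary, the right side tends to zero. The integrand on the left is positive and nondecreasing in $x>0$. Hence $\lambda_j[\eta,\infty)\to0$ for every $\eta>0$. The negative half-line is treated in the same way.

*Step 4: passage to the limit.* Along a subsequence, $\nu_j$ converges vaguely to a finite positive measure $\nu$. The function $\sin(tx)/x$ is continuous and vanishes at infinity, so (8) yields

$$-\chi'(t)=\chi(t)\int\frac{\sin tx}{x}\,\nu(dx).$$

Solving this linear equation with $\chi(0)=1$, we obtain

$$\chi(t)=\exp\int\frac{\cos tx-1}{x^2}\,\nu(dx).$$

This is Kolmogorov's representation of a symmetric infinitely divisible law, a contradiction. ∎

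Fix $j$, $\phi$ and $a$ as in Lemma 3. Let $r_T(x)\in[-T,T)$ be the representative of $x$ modulo $2T$, and put $f_T=r_T^{2j}$ and $a_T=a\circ r_T$.

**Lemma 4.** *For all large $T$, the continuous periodic function $N_{f_T,a_T}$ is strictly positive.*

*Proof.* Otherwise $N_{f_T,a_T}(x_T)\le0$ for some $x_T\in[-T,T]$ along a sequence $T\to\infty$. Suppose first that a subsequence of $x_T$ has a finite limit $x$. Since $|r_T(y)|\le|y|$, dominated convergence gives $N_{f_T,a_T}(x_T)\to N_{j,a}(x)>0$, a contradiction.

By reflection, and after passing to a subsequence, we may therefore assume that $x_T\to+\infty$ and $T-x_T\to\delta\in[0,\infty]$. Put $m=m_{f_T}(x_T)$ and $D_T=|r_T(x_T+Z)|-x_T$. The function $|r_T|$ is $1$-Lipschitz, so $|D_T|\le|Z|$. Also $D_T\to D=\min(Z,2\delta-Z)$. Using $\mathbb EZ=0$ and dominated convergence,

$$x_Tm=\frac{\mathbb E\big[Z\,x_T\{(1+D_T/x_T)^{2j}-1\}\big]}{\mathbb E(1+D_T/x_T)^{2j}}\longrightarrow2j\,\mathbb E[ZD].$$

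In particular $m\to0$. The contribution of $\phi$ to $N_{f_T,a_T}(x_T)$ tends to zero, since $|r_T(x_T+Z)|\to\infty$.

Write $r_T(x_T+Z)=x_T+Z-2TJ$, where $J=\lfloor(x_T+Z+T)/(2T)\rfloor$. Then

$$N_{f_T,a_T}(x_T)=2j\,\mathbb E[ZD]-\sigma^2+2T\,\mathbb E[(Z-m)J]+o(1). \tag{10}$$

Here $J>0$ exactly when $Z\ge T-x_T$, and $J<0$ exactly when $Z<-T-x_T$. For $T\ge1$, we have $|J|\le1+|Z|$.

If $\delta<b$, then $\mathbb E[(Z-m)J]\to\mathbb E[Z;Z>\delta]>0$, and (10) tends to $+\infty$. If $\delta\ge b$, then $D=Z$ almost surely. Moreover $T-x_T>|m|$ eventually, so $(Z-m)J\ge0$. The lower limit of (10) is then at least $(2j-1)\sigma^2>0$. Both cases are contradictions. ∎

*Proof of Theorem 2.* Fix $T$ as in Lemma 4. Given $\kappa$, let $M=\lceil\pi\sqrt\kappa/T\rceil$ and $\Delta=\pi/(MT)$, so that $\kappa\Delta^2\to1$ as $\kappa\to\infty$. The functions $f(\theta)=f_T(\theta/\Delta)$ and $\tilde a(\theta)=a_T(\theta/\Delta)$ have period $2\pi/M$, and so are defined on $\mathbb T$. For $\nu=0,1$, put

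$$S_\nu w(\theta)=\int_{\mathbb T}K_\kappa(u)\sin^\nu u\;w(\theta+u)\,du,\qquad Q=S_0f\,S_1\tilde a-S_1f\,S_0\tilde a .$$

By C2, the bound $1-\cos u\ge2u^2/\pi^2$ on $[-\pi,\pi]$, and dominated convergence,

$$\Delta K_\kappa(\Delta z)\Big(\frac{\sin\Delta z}{\Delta}\Big)^\nu\mathbf 1\{|z|\le\pi/\Delta\}\longrightarrow z^\nu k(z)\quad\text{in }L^1(\mathbb R).$$

As $f_T$ and $a_T$ are bounded, $\Delta^{-1}Q(\Delta x)\to\mathbb E[f_T(x+Z)]\,N_{f_T,a_T}(x)$ uniformly in $x$. The limit has a positive minimum. Hence $Q>0$ on $\mathbb T$ for all $\kappa\ge\kappa_0$, for some $\kappa_0$.

Fix such a $\kappa$. The kernel is bounded, so $Q$ stays positive under small $L^1$ perturbations of $f$ and $\tilde a$. We may therefore replace them by trigonometric polynomials with $f>0$, and rescale $f$ to be a density.

Choose $\mu_0$ in the range of $G$, and $\varepsilon>0$ so small that $\mu=\mu_0+\varepsilon\tilde a/f$ stays in that range. Let $g=G^{-1}(\mu)$, which is real-analytic. After dropping terms free of $\eta$, the log-likelihood $l(\eta,y)$ is affine in $y$. Thus

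$$\mathcal M(\beta;\theta):=n^{-1}\mathbb E\mathcal L(\beta;\theta)=\int_{\mathbb T}l\big(\beta_0+\beta_1\sin u,\mu(\theta+u)\big)K_\kappa(u)f(\theta+u)\,du .$$

In each standard model, $l(\eta,\mu(\theta))\to-\infty$ as $|\eta|\to\infty$, uniformly in $\theta$. So $\mathcal M$ is coercive and strictly concave in $\beta$, as well as jointly continuous. Its maximizer $\beta^*(\theta)$ is therefore unique and continuous.

The derivative of $\mathcal M$ in $\beta_0$ vanishes at $(c,0)$ when $G(c)=S_0(f\mu)/S_0f$. At that point, its derivative in $\beta_1$ is

$$\omega(c)\{S_1(f\mu)-G(c)S_1f\}=\varepsilon\,\omega(c)\,Q/S_0f>0 .$$

Lemma 1 gives $\beta_1^*(\theta)>0$ for every $\theta$.

The summands of (1) are continuous in $(\beta,\theta)$ and are bounded on compact sets by a multiple of $1+|Y_i|$. By the uniform strong law, almost surely $n^{-1}\mathcal L\to\mathcal M$ uniformly on compact sets. For any $\delta>0$ and all large $n$, we thus have

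$$\mathcal L(\beta;\theta)<\mathcal L(\beta^*(\theta);\theta)\qquad\text{whenever }\theta\in\mathbb T\text{ and }|\beta-\beta^*(\theta)|=\delta.$$

By concavity, maximizers exist and all lie within $\delta$ of $\beta^*(\theta)$. If there were two, C1 would force their fitted values to agree at all observations with positive weight. The whole line through them would then consist of maximizers, which is impossible. Hence the estimator exists at every direction and converges uniformly to $\beta^*$. ∎

## Appendix D: Proof of Theorem 3

**The von Mises–Fisher kernel.** Let $L(t)=ce^{\kappa t}$, where necessarily $\kappa>0$. Wherever the estimator exists, the criterion is coercive. The local constant fit $\hat g_0(x)$, defined by $\sum_il'(\hat g_0,Y_i)L(x^\top X_i)=0$, then exists as well. By the implicit function theorem it is continuously differentiable nearby, with spherical gradient

$$\nabla\hat g_0=\frac{\kappa U}{-\sum_il''(\hat g_0,Y_i)L(x^\top X_i)},\qquad U=\sum_il'(\hat g_0,Y_i)L(x^\top X_i)(I-xx^\top)X_i .$$

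The vector $U$ is the score in Lemma 1. Hence $\hat g_0$ is nondecreasing along any solution of $\dot x=\hat\beta_1(x)$, and has positive derivative wherever $\dot x\ne0$. No ascent loop can exist.

**Other kernels.** Now $L'/L$ is not constant. We choose a design, determine which Jacobians the slope field can have at a zero, and produce a loop by bifurcation.

Write points of $\mathbb S^d$ as $(w,t)$, with $w\in\mathbb R^d$. Let $\mathcal F$ be the span of the functions $L(t)$, $tL(t)$, $L(t)w_p$, $L'(t)w_p$ and $L'(t)w_pw_q$, $1\le p,q\le d$. Since $\mathcal F$ is finite-dimensional, there is a finite design $X_i=(w_i,t_i)$ on which no nonzero member of $\mathcal F$ vanishes identically. Adding a point if necessary, we may assume that

$$m=\sum_iL(t_i)w_i\Big/\sum_iL(t_i)\ne0.$$

Use the chart $x(\xi)=(\xi,\sqrt{1-|\xi|^2})$. A tangent vector $\beta_1$ with first $d$ coordinates $\gamma$ satisfies $\beta_1^\top X_i=\gamma^\top w_i(\xi)$, where $w_i(\xi)=w_i-t_i\xi/\sqrt{1-|\xi|^2}$. Under the normal model, the ascent equation is therefore

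$$\dot\xi=\Sigma(\xi)^{-1}N(\xi),\qquad N(\xi)=\sum_iL(x(\xi)^\top X_i)\{w_i(\xi)-m(\xi)\}Y_i .$$

Here $m(\xi)$ and $\Sigma(\xi)$ are the weighted mean and weighted scatter matrix of the $w_i(\xi)$. The choice of design makes $\Sigma=\Sigma(0)$ positive definite.

Restrict the responses by $\sum_iL(t_i)Y_i=0$ and $\sum_iL(t_i)w_iY_i=0$. Then $N(0)=0$, and

$$DN(0)=\sum_iY_i\big\{L'(t_i)(w_i-m)w_i^\top-t_iL(t_i)I\big\}.$$

Suppose that a matrix $A$ is orthogonal, in the trace inner product, to every attainable $DN(0)$. Then, for some $c_0\in\mathbb R$ and $c\in\mathbb R^d$,

$$L'(t)(w-m)^\top Aw-tL(t)\operatorname{tr}A=L(t)(c_0+c^\top w)$$

holds at the design points. The difference of the two sides belongs to $\mathcal F$, so the identity holds on the whole sphere.

The part that is odd in $w$ gives $-L'(t)A^\top m=L(t)c$ for $|t|<1$. As $L'/L$ is not constant, $A^\top m=0$. The even part, at a $t\in(-1,1)$ with $L'(t)\ne0$, shows that $w^\top Aw$ is constant on the sphere $|w|^2=1-t^2$. Taking $w$ parallel to $m$ shows that the constant is zero. So $A$ is antisymmetric and $A^\top m=0$.

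It follows that every matrix $S+mv^\top$, with $S$ symmetric and $v\in\mathbb R^d$, is attainable as $DN(0)$. The Jacobian $\Sigma^{-1}DN(0)$ is similar to $\Sigma^{-1/2}DN(0)\Sigma^{-1/2}$. The latter can be any matrix $S+e_1v^\top$, where $e_1$ is the unit vector along $\Sigma^{-1/2}m$. In an orthonormal basis starting with $e_1$, it can in particular be

$$\begin{pmatrix}\varepsilon&-1\\1&\varepsilon\end{pmatrix}\oplus(-I_{d-2}),$$

with responses that are affine in $\varepsilon$.

We have obtained a smooth family of vector fields with a common equilibrium. The simple eigenvalues $\varepsilon\pm i$ cross the imaginary axis transversally, and no other eigenvalue lies on that axis. Under these conditions, the Hopf bifurcation theorem (see Crandall and Rabinowitz, 1977) gives a nonconstant periodic orbit near the equilibrium, for some $\varepsilon$ near or equal to zero. This orbit is an ascent loop. ∎
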